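# Tight worst-case bounds for dual ascent on the two-stage stochastic Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual ascent procedure of Leitner, Ljubić, Luipersbeck and Sinnl computes lower bounds for the two-stage stochastic Steiner tree problem, but leaves open the order in which scenarios and terminals are served. For instances with positive costs, we determine up to a constant factor what the best order can guarantee. The worst-case ratio between the optimum and the bound is $\Theta(\min\{Q,\ \kappa+1/(1-q)\})$ for $Q\ge1$. Here $\kappa$ measures how unevenly prices inflate within a scenario, $q$ is the largest share of a first-stage price that one scenario can pay, and $Q$ is the sum of these shares over all scenarios. An order attaining this guarantee is computable in polynomial time.

For proportional costs, every order can lose a factor equal to the number of scenarios. A simple cap on the step size, combined with our order, reduces this factor to 19. No choice of step sizes removes the dependence on $\min\{Q,\kappa\}$, even when the linear relaxation is exact.

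**Keywords** Dual ascent, worst-case analysis, stochastic optimization, Steiner trees

## 1 Introduction

In the two-stage stochastic Steiner tree problem, some edges are bought before the terminals and future prices are known, and the network is completed afterwards.

**Definition 1 (SSTP).** We are given a connected graph $G=(V,E)$, a root $r$, first-stage costs $c^0$ and a finite scenario set $K$. Scenario $k$ has probability $p^k>0$, edge costs $c^k$ and terminals $T^k\ni r$. We seek edge sets $E^0$ and $E^k$, $k\in K$, such that $E^0\cup E^k$ connects $T^k$ for every $k$ and $c^0(E^0)+\sum_k p^kc^k(E^k)$ is minimum. The minimum is denoted by $OPT$.

Throughout, all costs are positive and some scenario has a terminal other than $r$.

The framework of Leitner et al. [9] starts with a greedy dual ascent procedure. Its output is used to fix variables and to initialize a Lagrangian method, and the reported average gaps after this phase alone are below 4%. No guarantee for the bound is given.

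The procedure extends Wong's deterministic algorithm [15], but it has a new feature. The scenarios compete for the first-stage costs, so a step in one scenario can use up what many others need. We ask: *when can this competition be resolved by serving the terminals in the right order?*

*Our contribution* The answer depends on three parameters. Let $a^k_e:=\min\{p^kc^k_e,c^0_e\}$, the cheaper of the two prices at which edge $e$ can be provided to scenario $k$. Define

$$q_k:=\max_{e}\frac{a^k_e}{c^0_e},\qquad q:=\max_k q_k,\qquad Q:=\sum_k q_k,\qquad \kappa:=\max_{k,e}\frac{q_kc^0_e}{a^k_e}.$$

We call $q_k$ the *weight* of scenario $k$ and $\kappa$ the *spread*. Then $q\le1$, $Q\le|K|$ and

$$(q_k/\kappa)\,c^0_e\le a^k_e\le q_kc^0_e. \tag{1}$$

For *proportional costs* $c^k=\sigma_kc^0$, we have $\kappa=1$ and $q_k=\min\{1,p^k\sigma_k\}$. We read $1/(1-q)$ as $\infty$ if $q=1$.

We give a polynomial-time order for which the unchanged procedure returns a bound $LB$ with

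$$OPT\le\min\Big\{4\max\{1,Q\},\ 13\kappa+\frac3{1-q}\Big\}\,LB.$$

For proportional costs with $p^k\sigma_k\le1/2$ for all $k$, the ratio is thus at most 19, regardless of the number of scenarios and the expected inflation. If no step may exceed half of the smallest first-stage cost in its cut, the ratio is at most $13\kappa+6$ for every $q$.

Two families of instances show that these guarantees are optimal up to constant factors. The first defeats every order of the unchanged procedure. The second defeats every order with every choice of step sizes. In both, the Linear Programming (LP) bound is at least $OPT/2$, so the loss is due to the procedure rather than the formulation.

*Outline* Section 2 describes the procedure. Section 3 develops the selection rules and their guarantees. Section 4 presents the matching instances, and Section 5 concludes.

*Notation* The set $A$ contains both orientations of every edge. For $W\subset V$, $\delta(W)$ is the set of edges with exactly one end in $W$, and $\delta^-(W)$ is the set of arcs entering $W$. The weight of a set of scenarios is the sum of their weights. We write $x^+=\max\{x,0\}$.

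### 1.1 Related works

Selection rules for Wong's algorithm have mostly been studied empirically; see [11]. The closest earlier work is by Polzin and Vahdati Daneshmand [13]. They show that the deterministic dual ascent methods then in use lack a constant guarantee, and design a primal-dual algorithm with ratio two. Byrka, Grandoni and Traub [2] and Paschmanns and Traub [12] use other dual growth procedures to bound the integrality gap of the bidirected cut relaxation below two. The latter also prove a limit for a whole class of such procedures. These results concern a single scenario.

For the SSTP, constant-factor approximations are known under uniform inflation [7] and proportional costs [8], and there is a primal-dual algorithm for stochastic Steiner forest under uniform inflation [6]. The general problem is Label Cover-hard [5]. These works do not address the bounds produced by the procedure of [9], and we do not claim an improved primal approximation ratio.

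We borrow three ideas. Our regions are the moats of [1,4]. The radii and centers follow Mettu and Plaxton [10], and the split into gathering demand and connecting centers follows Swamy and Kumar [14]. Keeping the best of several non-interfering groups of scenarios is analogous to the coloring bound of Dey, Molinaro and Wang [3].

## 2 The dual ascent procedure

The dual of the LP relaxation of formulation $(\mathrm{SDC}_3)$ from [9] has a variable $\beta^k_W\ge0$ for each scenario $k$ and each $W\subseteq V\setminus\{r\}$ meeting $T^k$. Define the *loads*

$$b^k_{vu}:=\sum_{W:\,(v,u)\in\delta^-(W)}\beta^k_W,\qquad \lambda^k_e:=\max\{b^k_{uv},b^k_{vu}\}\quad(e=\{u,v\}).$$

The dual constraints are $\lambda^k_e\le p^kc^k_e$ and $\sum_k\lambda^k_e\le c^0_e$, and they imply $\lambda^k_e\le a^k_e$. The objective is $LB=\sum_kLB^k$, where $LB^k:=\sum_W\beta^k_W$. Its maximum is denoted by $LP$, so $LB\le LP\le OPT$.

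The *slack* of an arc $(v,u)$ of edge $e$ for scenario $k$ is

$$s^k_{vu}:=\min\Big\{a^k_e,\ c^0_e-\sum_{k'\ne k}\lambda^{k'}_e\Big\}-b^k_{vu}. \tag{2}$$

This is the admissible increase that [9, Section 3.2] expresses through reduced costs. An arc with slack zero is *saturated* for $k$, and it remains so as $\beta$ grows. Let $W^k(t)$ be the set of nodes that reach $t$ along arcs saturated for $k$.

Initially $\beta=0$, and all terminals other than $r$ are *active* in their scenarios. A *step* selects a scenario $k$ and an active terminal $t$ of $k$. It raises $\beta^k_W$ for $W=W^k(t)$ by a *size* $\Delta$ with

$$0<\Delta\le\Delta_{\max}:=\min_{(v,u)\in\delta^-(W)}s^k_{vu}.$$

Afterwards, in every scenario, a terminal is deactivated if its set contains $r$ or another active terminal of that scenario. Deactivations are made one at a time. A *run* is a finite sequence of steps after which no terminal is active.

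**Definition 2.** A step is *full* if $\Delta=\Delta_{\max}$. It is *damped* if $\Delta=\min\{\Delta_{\max},\ \tfrac12\min_{e\in\delta(W)}c^0_e\}$.

The executions of Algorithm 1 in [9] are the runs with full steps. A full or damped step either saturates a new arc for its scenario or adds $c^0_e/2$ to the load of an arc of some edge $e$. Hence at most $3|K||A|$ such steps can be made. They also satisfy

$$\Delta\le\theta c^0_e\qquad\text{for all }e\in\delta(W), \tag{3}$$

with $\theta=q$ for full steps and $\theta=1/2$ for damped steps.

**Proposition 1** *Let $R\subseteq V\setminus\{r\}$ meet $T^k$, and suppose that no arc entering $R$ is saturated for $k$. Then $R$ contains an active terminal of $k$, and $W^k(t)\subseteq R$ for every such terminal $t$.*

*Proof* Every terminal of $k$ can be reached along saturated arcs from $r$ or from an active terminal, since each deactivation preserves this property. A saturated path that ends in $R$ lies entirely in $R$. ∎

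## 3 Selection rules

We grow regions around terminals or centers as an auxiliary time $\tau$ increases, and keep every step inside a region. A selection rule cannot control the size of a step. After a large step, we therefore let its region wait for a correspondingly long time.

### 3.1 Regions and clocks

Fix positive edge lengths $\ell$, their shortest-path metric $d$, and a set of *sources* $Z\ni r$. Put $h(v):=d(v,Z)$. The *regions at time $\tau\ge0$* are the components of the graph $H_\tau$ with nodes $\{v:h(v)\le\tau\}$ and edges

$$\{e=\{u,v\}:\ h(u)+\ell_e+h(v)\le2\tau\}.$$

Both ends of such an edge are nodes of $H_\tau$, because $|h(u)-h(v)|\le\ell_e$. Regions only grow and merge over time.

Let $\operatorname{mst}(Z)$ be the weight of a minimum spanning tree on $Z$ under $d$. We use the standard identity that the minimum spanning tree weight of a connected graph is

$$\int_0^\infty(N(x)-1)\,dx, \tag{4}$$

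where $N(x)$ is the number of components when only edges of weight at most $x$ are kept.

**Proposition 2** *The regions have the following properties.*

*(a) If $z\in Z$ and $d(z,v)\le\tau$, then $z$ and $v$ lie in the same region. In particular, every region contains a source.*

*(b) Two sources lie in the same region if and only if they are joined by a chain of sources with consecutive distances at most $2\tau$. The number of regions avoiding $r$ integrates over time to $\operatorname{mst}(Z)/2$.*

*(c) If $R$ is a region and $e=\{u,v\}$ with $u\in R$ and $v\notin R$, then $(\tau-h(u))+(\tau-h(v))^+<\ell_e$.*

*Proof* If $d(z,v)\le\tau$, all edges of a shortest $z$–$v$ path belong to $H_\tau$. This gives (a). The same holds for a shortest path of length at most $2\tau$ between two sources. Conversely, sources nearest to the two ends of an edge of $H_\tau$ are at distance at most $2\tau$. Together with (4), this gives (b).

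If $h(v)\le\tau$, then (c) says that $e$ is not in $H_\tau$. Otherwise it follows from $\tau<h(v)\le h(u)+\ell_e$. ∎

A *clock of speed $\alpha>0$* records steps made in a given system of regions. A step of size $\Delta$, made at time $\tau$, is recorded with its region and the interval $[\tau,\tau+\Delta/\alpha)$. A current region is *busy* for the clock if it contains the region of a recorded step whose interval contains the current time. Otherwise it is *free*. Steps are only recorded in free regions.

**Proposition 3** *A clock of speed $\alpha$ has the following properties.*

*(a) At time $\tau$, take any set of recorded steps whose regions contain a node $v$. Their total size, excluding the last of them, is at most $\alpha(\tau-h(v))^+$. If $v$ lies in a free region, the bound holds with the last step included.*

*(b) The number of busy regions integrates over time to at most $1/\alpha$ times the total size of all recorded steps.*

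*Proof* The intervals in (a) start no earlier than $h(v)$. Each ends by the time the next starts, because the region of $v$ is free at that moment. If this region is free now, the last interval has ended too. For (b), distinct busy regions at a given time are kept busy by distinct steps. ∎

Each rule below declares certain pairs $(k,R)$ *ready*, where $R$ is a region that meets $T^k$ and avoids $r$. It is executed as follows.

1. While a pair $(k,R)$ is ready, make a step for an active terminal of $k$ in $R$ and record it.
2. If no pair is ready, advance $\tau$ to the next time at which one is.
3. If there is no such time, complete the run arbitrarily. This can only increase $LB$.

For each rule we show that *no arc entering $R$ is saturated for $k$ when $(k,R)$ is ready*. By Proposition 1, the required step then exists and raises a subset of $R$. Arguing by induction, we may assume that all earlier steps raised subsets of their regions. In this section, steps are either all full or all damped.

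### 3.2 A group of scenarios

Let $M_k$ be the value of $\operatorname{mst}(T^k)$ for the lengths $a^k$. Providing the corresponding paths to every scenario gives $OPT\le\sum_kM_k$.

**Rule 1.** Fix $J\subseteq K$ of weight at most one. Each $k\in J$ has its own regions, with sources $T^k$ and lengths $a^k$, and its own clock of speed one. A pair $(k,R)$ is ready if $R$ is a free region of $k$ that avoids $r$.

**Proposition 4** *Rule 1 is well defined, and $J$ can be chosen in polynomial time so that its bound $LB_1$ satisfies*

$$OPT\le2\max\{1,Q\}\cdot\min\Big\{2,\frac1{1-q}\Big\}\cdot LB_1.$$

*Proof* Let $(k,R)$ be ready, and let the arc $(v,u)$ of edge $e$ enter $R$. Propositions 3(a) and 2(c) give $b^k_{vu}\le\tau-h(u)<a^k_e$. By (1), the other scenarios load $e$ by at most $(1-q_k)c^0_e$ in total. The minimum in (2) is therefore $a^k_e$, and the slack is positive.

Whenever time advances, all regions avoiding $r$ are busy. Hence $LB_1\ge\frac12\sum_{k\in J}M_k$ by Propositions 2(b) and 3(b).

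If $Q\le1$, take $J=K$. Otherwise, use the better of the following two choices.

- Starting from singletons, merge groups of scenarios as long as some pair of groups has weight at most one. Fewer than $2Q$ groups remain, so one carries a fraction at least $1/(2Q)$ of $\sum_kM_k$.
- Sort the scenarios by nonincreasing $M_k/q_k$ and take the longest prefix of weight at most one. Its weight exceeds $1-q$, so it carries a fraction at least $(1-q)/Q$. ∎

For example, if $c^k\le1.3\,c^0$ and $p^k\le0.1$ for all $k$, the ratio is below three.

### 3.3 Gathering terminals at centers

In Sections 3.3 and 3.4 we assume $Q>1$ and measure all distances with $c^0$. The *radius* of a node is

$$\rho(v):=\min\Big\{\tau\ge0:\sum_{k:\,d(v,T^k)\le\tau}q_k>\tfrac12\Big\}.$$

Note that $\rho(r)=0$. A node is *light* at time $\tau$ if $\rho(v)>\tau$. A region is light if all its nodes are.

Start with the set of *centers* $C=\{r\}$. Scan the other nodes by nondecreasing radius, and add $v$ to $C$ if $d(v,C)>6\rho(v)$. At the end,

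$$d(v,C)\le6\rho(v)\ \text{ for all }v\in V,\qquad \operatorname{mst}(C)\ge6\sum_{z\in C}\rho(z). \tag{5}$$

For the second inequality, note that distinct centers satisfy $d(z,z')>6\max\{\rho(z),\rho(z')\}$. Apply this to each center and its parent in a minimum spanning tree rooted at $r$.

**Rule 2.** Each scenario $k$ has its own regions, with sources $T^k$ and lengths $c^0$, and its own clock of speed $q_k/\kappa$. A pair $(k,R)$ is ready if $R$ is a light and free region of $k$.

**Proposition 5** *Rule 2 is well defined. If $LB_2$ is its bound, there are edge sets $F^k$ joining every terminal of $T^k$ to some center such that $\sum_ka^k(F^k)\le7\kappa\,LB_2$.*

*Proof* Let $(k,R)$ be ready at time $\tau$, and let the arc $(v,u)$ of edge $e$ enter $R$. By Propositions 3(a) and 2(c) and by (1),

$$b^k_{vu}\le(q_k/\kappa)(\tau-h(u))<(q_k/\kappa)c^0_e\le a^k_e. \tag{6}$$

Scenario $k$, and every scenario that has raised a set containing $u$, has a terminal within distance $\tau$ of $u$. Since $u$ is light, these scenarios have weight at most $1/2$. The scenarios that have raised a set containing $v$ also have weight at most $1/2$, by the same argument at the last time one of them did so.

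Thus $k$ and the scenarios loading $e$ together have weight at most one. The minimum in (2) is again $a^k_e$, and the slack is positive.

Let $\Lambda_k$ be the integral of the number of light regions of $k$. These regions are busy whenever time advances, so Proposition 3(b) gives

$$\sum_kq_k\Lambda_k\le\kappa\,LB_2. \tag{7}$$

To construct $F^k$, form a complete graph on $T^k\cup\{*\}$. Give the edge $\{t,t'\}$ weight $d(t,t')/2$, and the edge $\{t,*\}$ weight

$$f(t):=\min_{x\in V}\max\{d(t,x),\rho(x)\}.$$

Keep only the edges of weight at most $\tau$, and consider a component avoiding $*$. By Proposition 2(b), it is the terminal set of a region of $k$. This region is light. Otherwise it would contain a node $x$ with $\rho(x)\le\tau$, and a terminal $t$ nearest to $x$ would lie in the region and satisfy $f(t)\le\tau$. By (4), the complete graph therefore has a spanning tree of weight at most $\Lambda_k$.

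Replace each tree edge $\{t,t'\}$ by a shortest $t$–$t'$ path, and each tree edge $\{t,*\}$ by a shortest path from $t$ to $C$. By (5), $d(t,C)\le7f(t)$. The resulting set satisfies $a^k(F^k)\le q_kc^0(F^k)\le7q_k\Lambda_k$, and (7) completes the proof. ∎

### 3.4 Connecting the centers

Rules 1 and 2 avoid competition between scenarios. To pay for a tree on the centers, we must allow it. A second clock, shared by all scenarios, limits their joint load.

**Rule 3.** All scenarios use the same regions, with sources $C$ and lengths $c^0$. Let $\theta<1$ be as in (3). There is a *common clock* of speed $1-\theta$, and each scenario $k$ has a clock of speed $q_k/\kappa$. A pair $(k,R)$ is ready if $R$ meets $T^k$, avoids $r$, and is free for both the common clock and the clock of $k$. The step is recorded by both clocks.

**Proposition 6** *Rule 3 is well defined, and its bound $LB_3$ satisfies*

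$$\operatorname{mst}(C)\le\Big(6\kappa+\frac3{1-\theta}\Big)LB_3.$$

*Proof* Let $(k,R)$ be ready at time $\tau$, and let the arc $(v,u)$ of edge $e$ enter $R$. The clock of $k$ gives (6) as before.

Consider the earlier steps of all scenarios with $e\in\delta(W)$, and apply Proposition 3(a) to the common clock. The steps with $u\in W$ have total size at most $(1-\theta)(\tau-h(u))$, because $R$ is free. The steps with $v\in W$ have total size at most $(1-\theta)(\tau-h(v))^++\theta c^0_e$, where (3) bounds the last of them. By Proposition 2(c),

$$b^k_{vu}+\sum_{k'\ne k}\lambda^{k'}_e<(1-\theta)c^0_e+\theta c^0_e=c^0_e.$$

Together with (6), this shows that the slack is positive.

Call a region *ripe* at time $\tau$ if it avoids $r$ and contains a center $z$ with $\rho(z)\le\tau$. Every other region avoiding $r$ contains a center of radius greater than $\tau$. By Proposition 2(b) and (5), the number of ripe regions integrates to at least

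$$\tfrac12\operatorname{mst}(C)-\sum_{z\in C}\rho(z)\ge\tfrac13\operatorname{mst}(C).$$

By Proposition 2(a), the scenarios with a terminal in a ripe region $R$ have weight greater than $1/2$. When time advances, no pair is ready. So $R$ is busy either for the common clock or for the clocks of all these scenarios. In both cases,

$$1\le\mathbf 1[R\text{ busy for the common clock}]+2\sum_kq_k\,\mathbf 1[R\text{ busy for the clock of }k].$$

Sum over the ripe regions and integrate. Proposition 3(b) yields

$$\tfrac13\operatorname{mst}(C)\le\frac{LB_3}{1-\theta}+2\sum_kq_k\,\frac{\kappa\,LB^k_3}{q_k}=\Big(\frac1{1-\theta}+2\kappa\Big)LB_3.\qquad∎$$

### 3.5 Overall guarantee

**Theorem 1** *A run with full steps can be computed in polynomial time such that*

$$OPT\le\min\Big\{4\max\{1,Q\},\ 13\kappa+\frac3{1-q}\Big\}\,LB.$$

*A run with damped steps can be computed in polynomial time such that*

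$$OPT\le\min\{4\max\{1,Q\},\ 13\kappa+6\}\,LB.$$

*Proof* Execute each applicable rule from $\beta=0$ and keep the best run. Proposition 4 gives the first term of each minimum and settles the case $Q\le1$.

Let $Q>1$ and $\theta<1$. Buy the paths of a minimum spanning tree on $C$ in the first stage, and provide $F^k$ to scenario $k$ at prices $a^k$. Since $r\in C$, this solution is feasible. By Propositions 5 and 6, it costs at most

$$7\kappa\,LB_2+\Big(6\kappa+\frac3{1-\theta}\Big)LB_3\le\Big(13\kappa+\frac3{1-\theta}\Big)LB.$$

Now substitute $\theta=q$ or $\theta=1/2$.

Readiness changes only when a step is made, a graph $H_\tau$ changes, a radius is reached, or a recorded interval ends. There are polynomially many such events. All step sizes are integer combinations of the numbers $a^k_e$ and $c^0_e/2$ and are bounded by the largest cost, so they have polynomial encoding length. ∎

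## 4 Worst-case instances

In this section the scenarios are equiprobable and $T^k=\{r,t_k\}$. Every set raised by scenario $k$ separates $t_k$ from $r$, so

$$LB^k\le\sum_{e\in P}\lambda^k_e\qquad\text{for every }r\text{–}t_k\text{ path }P. \tag{8}$$

### 4.1 Effects of the step size

**Theorem 2** *For every integer $n\ge1$ and every $q\in(0,1]$, there is an instance with $n$ scenarios of weight $q$, unit first-stage costs and uniform inflation, such that $OPT=nq$, $LP\ge nq/2$, and every run with full steps has $LB\le q+n(1-q)$.*

*Proof* Take the complete graph on $r,t_1,\dots,t_n$ with $c^0_e=1$ and $c^k_e=nq$. A first stage with $f$ edges joins at most $f$ of the nodes $t_k$ to $r$, and each remaining scenario contributes at least $q$ to the objective. Buying the direct edges in the second stage costs $nq$, so $OPT=nq$. Setting $\beta^k_{\{t_k\}}=q/2$ for all $k$ is dual feasible.

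By symmetry, assume that the first step serves $t_1$. It loads all $n$ edges at $t_1$ by $q$ and deactivates $t_1$. On each of these edges, at most $1-q$ remains for all other scenarios together. Summing (8) over the paths $r,t_1,t_k$ for $k\ge2$ gives $\sum_{k\ge2}LB^k\le n(1-q)$. ∎

For $q=1$, every order thus loses the factor $|K|$, whereas damped steps achieve a ratio of at most 19.

A variant shows that the order matters even when Theorem 1 gives a constant. Take the same graph with $n+1$ scenarios of weight $1/2$, two of which have terminal $t_1$. Serving these two first with full steps exhausts all edges at $t_1$. The run ends with $LB=1$, although $OPT\ge n/2$.

### 4.2 Effects of the spread

**Theorem 3** *For all integers $n\ge2$ and $m\ge1$, there is an instance with $Q=n$, $q=1/m$ and $\kappa=2n+7$, such that $LP=OPT=n(2n+4)$ and every run, with arbitrary step sizes, has $LB\le6n$.*

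*Proof* Let $|K|=nm$ and $D:=2n+7$. For each $j\in K$ and each $m$-element set $S\subseteq K\setminus\{j\}$, add a *gadget* $(j,S)$ on new nodes $u_0,\dots,u_{2n}$. We call $j$ its *owner* and the members of $S$ its *guests*. Table 1 lists its edges.

**Table 1** Edges and costs of gadget $(j,S)$.

| Type | Edges | $c^0_e$ | $m\,p^kc^k_e$ |
|---|---|---|---|
| path edge | $\{u_{i-1},u_i\}$, $1\le i\le2n$ | $1$ | $1$ |
| end edge | $\{t_j,u_0\}$ and $\{u_{2n},r\}$ | $D$ | $2$ if $k=j$, otherwise $D$ |
| spoke | $\{t_g,u_i\}$, $g\in S$, $i$ odd | $D$ | $1$ if $k=g$, otherwise $D$ |

We have $a^k_e=p^kc^k_e$, and the parameters are as stated. An edge is *foreign* to $k$ if $a^k_e=D/m$.

Let $X_k$ consist of $t_k$ and the nodes $u_i$ of all gadgets in which $k$ is the owner or a guest. Every edge leaving $X_k$ belongs to such a gadget. It is either foreign to $k$, or it is the end edge at $r$ of a gadget owned by $k$.

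*The optimum.* Each scenario can buy the route through a gadget it owns, at price $B:=(2n+4)/m$. Hence $OPT\le n(2n+4)$, and (8) gives $LB^k\le B$ in every run.

For the reverse inequality, define lengths $\hat\lambda^k$ in each gadget as follows.

- The owner assigns $1/m$ to path edges, $2/m$ to end edges and $B$ to spokes.
- Each guest assigns $B$ to the edges foreign to it.
- All other lengths are zero.

Then $\hat\lambda^k\le a^k$ and $\sum_k\hat\lambda^k\le c^0$. A path from $t_k$ to $r$ first leaves $X_k$ either by a foreign edge or after traversing an entire gadget owned by $k$. In both cases its $\hat\lambda^k$-length is at least $B$. Growing shortest-path balls around $t_k$ up to radius $B$ gives dual variables of value $B$ with loads at most $\hat\lambda^k$. Thus $LP\ge nmB=n(2n+4)$.

*Every set raised by $k$ lies in $X_k$.* Suppose this holds for all steps so far. Then the edges of a gadget are loaded only by its owner and its guests. On an end edge or spoke, one of these $m+1$ scenarios has load at most $2/m$, and each of the others has load at most $B$. The total is at most $2n+6<D$.

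An arc of such an edge is therefore saturated for $k$ exactly when its load reaches $a^k_e$. This cannot happen on a foreign edge, since $B<D/m$. Any saturated arc entering $X_k$ thus starts at $r$. It follows that $W^k(t_k)\subseteq X_k$ while $t_k$ is active, which completes the induction.

*At most $m$ scenarios end with $LB^k>4/m$.* This is clear if fewer than $m$ scenarios reach the value $2/m$. Otherwise, let $S$ consist of the first $m$ that do. Fix $j\notin S$, and examine gadget $(j,S)$ up to the step in which the last member of $S$ reaches $2/m$.

During this period $LB^j<2/m$, so no arc of an end edge or spoke of the gadget is saturated for $j$. Hence $j$ does not load its path edges. They are loaded only by the $m$ guests, each by at most $1/m$. By (2), the slack of a guest on a path arc is $1/m$ minus its own load on that arc.

Consider a guest $g$. It raises only $\{t_g\}$ until $LB^g=1/m$. At that point all its spokes become saturated towards $t_g$, and all odd nodes $u_i$ enter $W^g(t_g)$.

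While $LB^g<2/m$, no even node of the gadget enters this set. Indeed, an arc leaving an even node either belongs to a foreign edge or is a path arc with load below $1/m$. Every further step of $g$ until $LB^g=2/m$ therefore loads all arcs from even to odd nodes of the gadget. Consequently $\lambda^g_e=1/m$ on every path edge.

The guests have now exhausted the first-stage cost of each path edge, so $\lambda^j$ remains zero there for the rest of the run. Applying (8) to the route through this gadget gives $LB^j\le4/m$. In total,

$$LB\le mB+(nm-m)\cdot\frac4m=6n.\qquad∎$$

For fixed $m$, these instances have size polynomial in $n$.

### 4.3 Comparison of the bounds

For $Q\ge1$, $\kappa\ge1$ and $0<q\le1$, consider all instances whose three parameters are at most these values. Let $\Gamma_{\rm full}$ be the supremum over these instances of $OPT/LB^*$, where $LB^*$ is the best bound of any run with full steps. Define $\Gamma_{\rm any}$ likewise, with $LB^*$ the supremum over runs with arbitrary step sizes.

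**Theorem 4** *With $M:=\min\{Q,\ \kappa+1/(1-q)\}$,*

$$\frac M{14}\le\Gamma_{\rm full}\le13M,\qquad \frac{\min\{Q,\kappa\}}{11}\le\Gamma_{\rm any}\le19\min\{Q,\kappa\}.$$

*Proof* The upper bounds follow from Theorem 1. Clearly $\Gamma_{\rm full}\ge\Gamma_{\rm any}\ge1$.

Let $n=\lfloor\min\{Q,(\kappa-7)/2\}\rfloor$ and $m=\lceil1/q\rceil$. Then $\Gamma_{\rm any}\ge(n+2)/3$, by Theorem 3 if $n\ge2$ and trivially otherwise. Hence

$$\min\{Q,\kappa\}\le6\Gamma_{\rm any}+5\le11\Gamma_{\rm any}.$$

Theorem 2 with $n=\lfloor Q\rfloor$ gives $\Gamma_{\rm full}\ge\frac12\min\{\lfloor Q\rfloor,\ q/(1-q)\}$. Hence

$$\min\{Q,\ 1/(1-q)\}\le2\Gamma_{\rm full}+1\le3\Gamma_{\rm full}.$$

Since $M$ is at most the sum of the two left-hand sides, $M\le14\Gamma_{\rm full}$. ∎

Both families satisfy $LP\ge OPT/2$, so the same orders of growth hold when $OPT$ is replaced by $LP$.

## 5 Conclusions

We have determined, up to constant factors, the best guarantee that a selection rule can give for the dual ascent procedure of [9]. When the total scenario weight is large, the guarantee has two sources of loss. Scenarios that can pay almost an entire first-stage price cause a loss that damping removes. Uneven inflation causes a loss that no order or step size avoids.

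The constants have not been optimized, and we have not tested the rules computationally. Two questions remain open. The first is the best constant for proportional costs. The second is whether the linear dependence on $\kappa$ persists when all scenarios share one second-stage cost vector, since Theorem 3 uses scenario-dependent prices.
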